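# Optimal Prewhitening and the Price of Bias Reduction for Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how small the worst-case bias of a conditional quantile estimator at an interior point can be, when its variance is at most $V$ and it uses only observations within distance $H$ of that point. The data are independent or geometrically $\beta$-mixing, with $d$ covariates. The quantile function has known smoothness $s$ at the point, and the conditional distribution function has known smoothness $\gamma>1$ in the response. For $n^{-2s/(2s+d)}\lesssim V\le n^{-\epsilon}$, and $H$ at least twice the bandwidth corresponding to $V$, the least bias has order
$$(nV)^{-s/d}+\{n\min(H,h_*)^d\log n\}^{-\gamma/2},\qquad h_*=(\log n/n)^{1/(2s+d)}.$$
We find the exact constant whenever the second term is negligible. A multistage prewhitening estimator attains the bound with the asymptotic variance of local polynomial quantile regression. For $s=2$, and when the second term is negligible, we also show that removing a fraction $\lambda$ of the local linear bias at all smooth functions, at unchanged variance, multiplies the least worst-case bias asymptotically by exactly $1+\lambda$.

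*Key words and phrases:* Bias–variance trade-off, local polynomial quantile regression, lower bound, polynomial approximation, prewhitening estimator.

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) are commonly estimated nonparametrically by local polynomial fitting; see Chaudhuri (1991), Fan, Hu and Truong (1994), and Yu and Jones (1998). The bias of such an estimator has two sources. The *smoothing bias* arises because the quantile function is not a polynomial. The *nonlinearity bias* arises because the estimating equation is nonlinear in the quantile. Shrinking the bandwidth reduces the first and increases the second.

Prewhitening reduces bias by removing a preliminary fit from the data and smoothing what remains. Hjort and Glad (1995) and Glad (1998) use a parametric first stage. The nonparametric corrections of Jones, Linton and Nielsen (1995) and Kauermann, Müller and Carroll (1998) inflate the variance. Su and Ullah (2008) showed that a nonparametric first stage with a *larger* bandwidth removes the asymptotic bias of the local linear quantile estimator at each fixed smooth function, and leaves its variance unchanged. Hengartner and Matzner-Løber (2009) found the same for densities. These findings raise three questions. Does the improvement have a cost? Is the wider first stage necessary? How far can the bias be reduced?

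We answer these questions for all estimators, in terms of exact means and variances, at an interior point and over a class with known smoothness indices $s$ and $\gamma>1$. The variance bound $V$ ranges from the order of the minimax risk up to $n^{-\epsilon}$.

First, the improvement has an exact price. Take $s=2$, and suppose the unavoidable nonlinearity bias is negligible, as it is at the usual bandwidth. An estimator that keeps the local linear variance and has negligible bias at all smooth functions must then have asymptotically at least twice the worst-case bias of Epanechnikov smoothing. The factor two is attained.

Second, a wide first stage is necessary when the bias is to be very small. An estimator with polynomially bounded variance that uses only a window of radius $H\le h_*$, containing at least order $n^\epsilon$ observations, has worst-case bias at least of order $(nH^d\log n)^{-\gamma/2}$. A suitable form of prewhitening reduces the nonlinearity bias to this order, with a second-stage bandwidth that may be much smaller than $H$.

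Third, widening the first stage beyond $h_*$ does not improve the order. No estimator with polynomially bounded variance has worst-case bias of smaller order than $n^{-\gamma s/(2s+d)}(\log n)^{-\gamma(s+d)/(2s+d)}$.

The closest earlier work is of three kinds. Low (1995) found the exact bias–variance frontier for linear functionals in Gaussian models, and Derumigny and Schmidt-Hieber (2023) developed general lower bounds. Low's frontier is attained by linear estimators and has no second term. We use his information inequality argument and the kernel of Sacks and Ylvisaker (1978). Brown, Low and Zhao (1997) studied the related conflict between fixed-function and uniform risk.

For quantile regression, Franguridi, Gafarov and Wüthrich (2021) derive and correct the second-order bias in linear models. Volgushev, Chao and Cheng (2019) determine its effect on the averaging of series estimators. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) treat panels. These analyses concern particular estimators and their corrections.

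Finally, our use of polynomials of degree $\log n$ comes from the estimation of nonsmooth functionals; see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020). Estimating Taylor terms from independent copies is a standard device (Nemirovski (2000)), and our corrected scores are in the spirit of Wang, Stefanski and Zhu (2012). We spread the polynomial degree over about $\log\log n$ bandwidths, which makes the logarithms in the two bounds agree.

Our estimator uses many sample splits and is meant to establish what is attainable. We report no simulations, and we do not determine the constant in the second term.

Section 2 defines the estimator and states the theorems. Section 3 compares it with other estimators. The proofs of the theorems are in Section 4.

## 2. Multistage Prewhitening Estimation

### 2.1. The multistage prewhitening estimator

We observe $(Y_t,X_t)\in\mathbb R\times\mathbb R^d$, $t=1,\dots,n$. Let $F(\cdot|x)$, $f(\cdot|x)$ and $q(x)$ be the conditional distribution function, density and $\tau$-th quantile, where $0<\tau<1$. We take the target to be $q(0)$. Put
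$$\ell=\lceil s\rceil-1,\quad M=\lceil\gamma\rceil-1,\quad \gamma_0=\min(\gamma-1,1),\quad\Lambda=\log n,\quad\sigma_u=(nu^d)^{-1/2}.$$
Let $\varphi(z)$ list the monomials of degree at most $\ell$ in $z\in\mathbb R^d$, with the constant first.

Among polynomials $\Pi$ of degree at most $\ell$ with $\Pi(0)=1$, choose one minimizing the convex, coercive function $\int(|\Pi(z)|-|z|^s)_+^2dz$. Replace it by $c^{-s}\Pi(c\,\cdot)$, if necessary, so that $\{|\Pi(z)|>|z|^s\}$ lies in the unit ball. Set
$$W(z)=(1-|z|^s/|\Pi(z)|)_+,\qquad\psi=W\Pi,\qquad K=\psi\Big/\!\int\psi,\qquad\mu=\int|K(z)||z|^sdz,$$
with $W=0$ where $\Pi=0$.

The first-order conditions give $\int\psi p=p(0)\int\psi$ for every polynomial $p$ of degree at most $\ell$. In particular $\int\psi>0$, and $K$ is the equivalent kernel of local polynomial fitting with weight $W$. Since $\psi(\Pi-\psi)=|\psi||z|^s$, we also have
$$|\psi-\Pi|\le|z|^s,\qquad\psi(0)-\int\psi^2\Big/\!\int\psi=\mu.\tag{2.1}$$
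For $s=2$ we take $\Pi=1$, and $K$ is the Epanechnikov kernel.

Fix $\epsilon\in(0,1)$. The first-stage bandwidth $H$ and the final bandwidth $h$ satisfy
$$n^{-(1-\epsilon)/d}\le h\le H\le h_*=(\Lambda/n)^{1/(2s+d)}.\tag{2.2}$$
With a small constant $\eta$ and a large constant $C_1$, put
$$\delta=\sqrt\Lambda\,\sigma_H,\qquad b=\frac{C_1\delta}{\Lambda},\qquad\kappa=\frac{\epsilon\gamma_0}{20},\qquad\zeta=\frac{\kappa}{2(Md+s)}.$$
Let $G'$ be an even real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Set $G(y)=\int_{-\infty}^yG'$ and $G_a(y)=G(y/a)$.

Given a block $I$ of time points, a bandwidth $u$, a matrix $\widehat J_u$ and a function $S(x,y)$, define the polynomial
$$\mathcal A_{u,I}[S](x)=\varphi(x/u)'\widehat J_u^{-1}\frac1{|I|u^d}\sum_{t\in I}(W\varphi)(X_t/u)\,S(X_t,Y_t).$$
The inverse of a singular matrix is read as zero. A *prewhitening step* from a polynomial $Q$ and a score $S$ returns
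$$Z=Q-\mathcal A_{u,I}[S-\tau].\tag{2.3}$$
When $S=1\{y\le Q(x)\}$, this is one Newton step (Bickel (1975)) for the local quantile regression of $Y_t-Q(X_t)$, added back to $Q$. Thus we prewhiten by subtraction, where Su and Ullah (2008) divide.

The estimator is obtained in four steps. A *copy* of a quantity means a recomputation on fresh blocks, with Step 1 held fixed.

1. *On a block $I_0$, let $\tilde p$ be a local polynomial quantile regression fit of degree $\ell$, with weight $W$ and bandwidth $H$. With $\varpi=n^{-\epsilon/6}$, set for each bandwidth $u$ used below*
$$\widehat J_u=\frac1{2\varpi|I_0|u^d}\sum_{t\in I_0}(W\varphi\varphi')(X_t/u)\,1\{-\varpi<Y_t-\tilde p(X_t)\le\varpi\}.$$

2. *For $1\le j\le j_*=\lceil\gamma\log_2\Lambda\rceil$, let $U_j$ be (2.3) with $u=H_j=2^{-j/(s-\ell)}H$, $Q=\tilde p$ and $S=G_b(\tilde p(x)-y)$. Put $U_0=\tilde p$. Take $m_j=M+\lceil\eta\Lambda2^{-j}\rceil$ copies $\Delta_{j,i}$ of $U_j-U_{j-1}$, and define $c_\nu$ by*
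$$\prod_{j=1}^{j_*}\sum_{i=0}^{m_j}\frac{z^i}{i!}\Delta_{j,1}(x)\cdots\Delta_{j,i}(x)=\sum_{\nu\ge0}c_\nu(x)z^\nu.$$
*Set $S_0=\sum_\nu c_\nu(x)G_b^{(\nu)}(\tilde p(x)-y)$, $Q_0=\tilde p+c_1$ and $Z_0=U_{j_*}$.*

3. *Put $h_k=\max(h,n^{-k\zeta}H)$ and $a_{k+1}=\sqrt\Lambda\,\sigma_{h_k}$ for $k\ge0$. For $1\le k\le k_*=\lceil\gamma/\zeta\rceil$, let $Z_k$ be (2.3) with $(u,Q,S)=(h_k,Q_{k-1},S_{k-1})$. Update*
$$S_k=S_{k-1}+\mathcal T_{a_k}(Z_k)-\mathcal T_{a_k}(Z_{k-1}),\qquad Q_k=Q_{k-1}+Z_k^{(1)}-Z_{k-1}^{(1)},$$
*where, for copies $Z^{(1)},\dots,Z^{(M)}$ of $Z$,*
$$\mathcal T_a(Z)=\sum_{j=1}^M\frac1{j!}\prod_{i=1}^j\{Z^{(i)}(x)-\tilde p(x)\}\;G_a^{(j)}(\tilde p(x)-y).$$
*The two updates use the same first copies.*

4. *Use the first half of the sample for the last average in $Z_{k_*}$, and the second half for everything else. Truncate $Z_{k_*}(0)$ to $[-n^{\gamma+1},n^{\gamma+1}]$. Repeat with the halves exchanged, and let $\widehat q_{h,H}$ be the mean of the two results.*

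Every application of (2.3), including those inside copies, uses its own block of consecutive observations. The blocks, and the two equal halves, are separated by gaps of length $C\Lambda$. The blocks for $\Delta_{j,i}$ have size at least $cn2^{-j}/m_j$, and all others have size at least $cn$. This is possible with $c$ independent of $\eta$ and $C_1$, because $k_*$ and $M$ are fixed.

**Remark 1.** A single step inherits a bias that is nonlinear in the error of $\tilde p$. Steps 2 and 3 correct the score for this error. The fine features of $F(\cdot|x)$ are corrected with precise, wide-window estimates of the error. The coarse features are corrected with noisier and less biased ones.

### 2.2. Asymptotic theory

Fix positive constants $L,f_0,g_0$. Let $C_0$ be sufficiently large in terms of these and $\tau,d,s,\gamma$, and put $\mathcal B=\{|x|\le1/C_0\}$. Let $\mathcal P$ be the class of laws satisfying the following assumptions.

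(A1) The process is strictly stationary with $\beta$-mixing coefficients $\beta(j)\le C_0e^{-j/C_0}$. On $\mathcal B$, $X_t$ has a density $g$ with $g_0\le g\le C_0$. For $j\ge1$ and $u\le1/C_0$, $P(|X_0|\le u,|X_j|\le u)\le C_0u^{d+1}$.

(A2) There is a polynomial $p^*$ of degree at most $\ell$, with coefficients bounded by $C_0$, such that $|q(x)-p^*(x)|\le L|x|^s$ on $\mathcal B$.

(A3) For $x\in\mathcal B$, $f(q(x)|x)\ge f_0$. The derivatives of $F(\cdot|x)$ of orders $1,\dots,M$ are bounded by $C_0$. The $M$-th is Hölder continuous with exponent $\gamma-M$ and constant $C_0$.

(A4) On $\mathcal B$, $|g(x)-g(0)|+\sup_y|f(y|x)-f(y|0)|\le C_0|x|^{\min(s,1)}$.

Assumption A1 asks for faster mixing than Su and Ullah (2008) do; our lower bounds use only independent data. Their Lipschitz conditions correspond to $s=3$ and $\gamma=2$. Assumption A4 is used only to evaluate constants.

We first give the properties of the estimator.

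**Theorem 2.1.** *Let $\eta$ be small enough, and then $C_1$ large enough. Uniformly over $\mathcal P$ and over bandwidths satisfying (2.2),*
$$E\widehat q_{h,H}=\int K(z)q(hz)\,dz+o(h^s)+O\big((nH^d\log n)^{-\gamma/2}\big),$$
$$\operatorname{Var}\widehat q_{h,H}=\frac{\tau(1-\tau)\int K^2}{f(q(0)|0)^2\,g(0)\,nh^d}\{1+o(1)\}.$$

Call an estimator *$H$-local* if it is a function of $\{(t,X_t,Y_t):|X_t|\le H\}$. The value $H=\infty$ imposes no restriction. Write $\operatorname{bias}_P(T)=E_PT-q(0)$, and define
$$B_n(V,H)=\inf\Big\{\sup_{\mathcal P}|\operatorname{bias}_P(T)|:\ T\text{ is }H\text{-local},\ \sup_{\mathcal P}\operatorname{Var}_PT\le V\Big\}.$$
With $v_0=\tau(1-\tau)/(f_0^2g_0)$, put
$$h_V=\Big(\frac{v_0\int K^2}{nV}\Big)^{1/d},\qquad B^\circ(V)=L\mu h_V^s,\qquad B^\flat(H)=\{n\min(H,h_*)^d\log n\}^{-\gamma/2}.$$
We consider sequences $V=V_n$ such that, for some $c>0$,
$$cn^{-2s/(2s+d)}\le V\le n^{-\epsilon}.\tag{2.4}$$
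The main results are the next two theorems.

**Theorem 2.2.** *Under (2.4), for $2h_V\le H\le\infty$,*
$$\max\big[\{1-o(1)\}B^\circ(V),\ cB^\flat(H)\big]\le B_n(V,H)\le\{1+o(1)\}B^\circ(V)+CB^\flat(H).$$
*The bound $B_n(V,H)\ge cB^\flat(H)$ holds more generally whenever $nH^d\ge n^\epsilon$ and $V$ is at most a fixed power of $n$.*

**Remark 2.** The order of $B_n(V,H)$ is unchanged if A2 is replaced by a bound $L$ on the Hölder norm of order $s$ of $q$ on $\mathcal B$. We verify this at the end of Section 4.

Now let $s=2$. Call $P\in\mathcal P$ *smooth* if $q(x)=p^*(x)+x'Ax+o(|x|^2)$ for some matrix $A$. At such a law, local linear fitting with bandwidth $h_V$ has leading smoothing bias $h_V^2\int K(z)z'Az\,dz$. Say that estimators $T_n$ *remove the fraction* $\lambda\in[0,1]$ of this bias if, at every fixed smooth $P$,
$$\operatorname{bias}_P(T_n)=(1-\lambda)h_V^2\int K(z)z'Az\,dz+o(h_V^2).$$

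**Theorem 2.3.** *Let $s=2$ and suppose that (2.4) holds.*

(i) *For each $a\in[-1,1]$ there is a fixed smooth law $P_a$, with $q(x)=aL|x|^2$, such that all estimators with $\sup_{\mathcal P}\operatorname{Var}T_n\le V$ satisfy*
$$\sup_{\mathcal P}|\operatorname{bias}_P(T_n)|\ge\{1-o(1)\}B^\circ(V)+\big|\operatorname{bias}_{P_a}(T_n)-aB^\circ(V)\big|.$$
*In particular, if they remove the fraction $\lambda$, their worst-case bias is at least $\{1+\lambda-o(1)\}B^\circ(V)$.*

(ii) *If $B^\flat(\infty)=o(B^\circ(V))$, there are estimators with $\sup_{\mathcal P}\operatorname{Var}T_n\le V$ that remove the fraction $\lambda$ and have worst-case bias $\{1+\lambda+o(1)\}B^\circ(V)$.*

**Remark 3.** The quantity $aB^\circ(V)$ is the smoothing bias of local linear fitting at $P_a$. So whatever part of it an estimator removes is added to the worst-case bias. The condition in (ii) always holds at the usual bandwidth $h_V\asymp n^{-1/(4+d)}$. There is no conflict with Su and Ullah (2008), whose theorem concerns the limit law at a fixed function.

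## 3. Comparison with Other Estimators

### 3.1. Single-window estimators

Suppose that the window is comparable to the bandwidth, $2h_V\le H\le Ch_V$. Theorem 2.2 then gives
$$B_n(V,H)\asymp(nV)^{-s/d}+(V/\log n)^{\gamma/2}.$$
The minimum over (2.4), for small $\epsilon$, has order $(n\log n)^{-\gamma s/(2s+\gamma d)}$. No correction computed within such a window can improve this order.

If $\gamma<1+2s/d$, a first stage of width $h_*$ reaches $B^\flat(\infty)$, which is smaller by a power of $n$. Table 1 gives two examples.

**Table 1.** Least order of the worst-case bias over (2.4), for small $\epsilon$, $d=1$ and $\gamma=2$.

| | $s=2$ | $s=3$ |
|---|---|---|
| $H\asymp h_V$ | $(n\log n)^{-2/3}$ | $(n\log n)^{-3/4}$ |
| $H\ge h_*$ | $n^{-4/5}(\log n)^{-6/5}$ | $n^{-6/7}(\log n)^{-8/7}$ |

More generally, under the conditions of Theorem 2.2, the order $(nV)^{-s/d}$ is attainable if and only if
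$$n\min(H,h_*)^d\log n\gtrsim(nV)^{2s/(\gamma d)}.$$
This says exactly how wide the first stage must be.

### 3.2. Averaged estimators

A bias far below the standard deviation matters when estimates are averaged.

**Corollary 3.1.** *Let $\gamma<1+2s/d$. Suppose that $m$ independent series of length $n$ share a law in $\mathcal P$, with $m$ at most a fixed power of $n$. There is an estimator whose average over the series has worst-case mean squared error $O((mn)^{-2s/(2s+d)})$ if and only if $m=O\big(n^{\gamma-1}(\log n)^{\gamma(s+d)/s}\big)$.*

**Proof.** The average has mean squared error $\operatorname{bias}^2+\operatorname{Var}/m$. The stated rate forces a polynomial variance bound, and hence $B^\flat(\infty)=O((mn)^{-s/(2s+d)})$. This is the condition on $m$. Conversely, under that condition $V=m(mn)^{-2s/(2s+d)}$ satisfies (2.4) for some $\epsilon$, and $B^\circ(V)\asymp(mn)^{-s/(2s+d)}$. Apply Theorem 2.2. ∎

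## 4. Proof of Theorems in Section 2

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $h$, $H$ or the law. In Lemmas 4.1–4.4 they do not depend on $\eta$ or $C_1$ either, since we may assume $1/n\le b\le\delta$.

Write $\|m\|_u=\sup_{|x|\le u}|m(x)|$ and, for a random function, $\|m\|_{u,2}=(E\|m\|_u^2)^{1/2}$. Polynomials of degree at most $\ell$ satisfy $\|p\|_H\le C(H/u)^\ell\|p\|_u$ for $u\le H$.

Every bandwidth $u$ in Steps 1–3 satisfies $u^d\ge1/n$. With $\bar a_u=\sqrt\Lambda\sigma_u$, it also satisfies
$$u^s\le\delta\le\bar a_u\le n^{-\epsilon/3},\qquad\max(\bar a_u^{\gamma_0},\bar a_u^{1/2})\le n^{-3\kappa}.\tag{4.1}$$
Put $w(x)=f(q(x)|x)$ and $J_u=u^{-d}E[(W\varphi\varphi')(X_t/u)w(X_t)]$. The eigenvalues of $J_u$ lie in $[c,C]$.

We use the following blocking fact (Yu (1994)). The joint law of $m$ blocks separated by gaps of length $j$ is within $m\beta(j)$, in total variation, of the product of their marginal laws.

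**Lemma 4.1.** *Let $\xi_t=\xi(X_t,Y_t)$ vanish for $|X_t|>u$, and let $I$ be a set of time points. Then*
$$\operatorname{Var}\sum_{t\in I}\xi_t\le C|I|\,(\Lambda E\xi_t^2+n^{-2}\sup\xi^2).$$
*If $|\xi|\le C$, this variance equals $|I|\{E\xi_t^2+o(u^d)\}$.*

**Proof.** The covariance at lag $j$ is at most $4\beta(j)\sup\xi^2$ in absolute value. So lags beyond $C\Lambda$ contribute $O(|I|n^{-2}\sup\xi^2)$. At shorter lags use the bound $E\xi_t^2$ for the first claim. For the second, use the bound $Cu^{d+1}$ from A1, together with $(E\xi_t)^2\le Cu^{2d}$ and $\Lambda u\to0$. ∎

**Lemma 4.2.** *With probability $1-O(n^{-4\gamma-6})$, we have $\|\tilde p-p^*\|_H\le C\delta$, and $\|\widehat J_u-J_u\|\le n^{-3\kappa}$ for all the bandwidths used.*

**Proof.** Let $\chi$ be the positive or negative part of an entry of $W\varphi\varphi'$. We claim that, with this probability,
$$\frac1{|I_0|u^d}\sum_{t\in I_0}\chi(X_t/u)\,[1\{Y_t\le p(X_t)\}-\tau]\tag{4.2}$$
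is within $C\bar a_u$ of its mean, uniformly over polynomials with $\|p\|_H\le C$.

Cut $I_0$ into pieces of length $C\Lambda$. By the blocking fact, the odd pieces may be treated as independent, and so may the even ones. A sum over one piece is bounded by $C\Lambda$, and has variance at most $C\Lambda u^d$ by Lemma 4.1. Bernstein's inequality therefore proves the claim simultaneously for any polynomially large set of $p$. Take a $1/n$-net in $\|\cdot\|_H$, together with its shifts by $\pm1/n$. Monotonicity of (4.2) in $p$ and boundedness of $f$ extend the claim to all $p$.

Let $p=p^*+\vartheta'\varphi(\cdot/H)$ with $|\vartheta|=C'\delta$. On $|x|\le H$, A3 gives $F(p|x)-\tau=w(p-q)+o(\delta)$. By the claim, the inner product of $\vartheta$ with the normalized empirical subgradient of the check loss at $p$ is at least $c|\vartheta|^2-C|\vartheta|\delta$. This is positive for large $C'$. By convexity, every minimizer lies inside this sphere.

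Finally, apply the claim to $\tilde p\pm\varpi$. It gives
$$\|\widehat J_u-J_u\|\le C\{\bar a_u/\varpi+(\varpi+\delta)^{\gamma_0}\}\le Cn^{-\epsilon\gamma_0/6}=o(n^{-3\kappa}).\qquad∎$$

Let $F_a(\cdot|x)=G_a'*F(\cdot|x)$. Then $E[G_a^{(j)}(z-Y_t)|X_t=x]=F_a^{(j)}(z|x)$, where derivatives are taken in the response.

**Lemma 4.3.** *For $a\le1$ and $x\in\mathcal B$, the following hold with $C$ independent of $j$.*

(i) *$|F_a-F|\le Ca^\gamma$ and $|F_a'-f|\le Ca^{\gamma-1}$. The derivative and Hölder bounds in A3 hold for $F_a$ with constant $C$.*

(ii) *$|F_a^{(j)}|\le Ca^{\gamma-j}$ for $j>M$, and $|F_a^{(j)}|\le Ca^{1+\gamma_0-j}$ for $j\ge2$.*

(iii) *For $j\ge1$, $|G_a^{(j)}|\le Ca^{-j}$ and $E[G_a^{(j)}(z-Y_t)^2|X_t=x]\le Ca^{1-2j}$. Also,*
$$E[(G_a(z-Y_t)-1\{Y_t\le q(x)\})^2|X_t=x]\le C(a+|z-q(x)|).$$

**Proof.** The function $G'$ integrates to one and its higher moments vanish. Taylor's formula gives (i).

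Since $F_a^{(M+1)}=G_a''*F^{(M)}$ and $\int G_a''=0$, we have $|F_a^{(M+1)}|\le Ca^{\gamma-M-1}$. Bernstein's inequality for band-limited functions says that $\sup|m'|\le a^{-1}\sup|m|$ when $m$ has spectrum in $[-1/a,1/a]$. This gives the first part of (ii). The second part follows from the first and (i).

For (iii), use Bernstein's inequality again, Plancherel's identity, the bound $f\le C_0$, and the square integrability of $G-1_{[0,\infty)}$. ∎

Until further notice we treat the blocks as independent, and condition on a realization of $I_0$ in the event of Lemma 4.2. By stationarity, all copies of a quantity have the same mean, whatever their block sizes.

Let $\mathcal A_u[m]$ denote the mean of $\mathcal A_{u,I}[m]$ for a given function $m(x)$. A superscript $0$ indicates that $J_u$ replaces $\widehat J_u$. For polynomials $p$ of degree at most $\ell$,
$$\mathcal A_u^0[wp]=p,\qquad\|\mathcal A_u[m]\|_u\le C\|m\|_u,\qquad\|(\mathcal A_u-\mathcal A_u^0)[m]\|_u\le Cn^{-3\kappa}\|m\|_u.\tag{4.3}$$
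Set
$$D_u=\mathcal A_u^0[w(q-p^*)],\qquad\Xi_{u,I}=-\mathcal A_{u,I}^0[1\{y\le q(x)\}-\tau],\qquad\sigma_{u,I}=(|I|u^d)^{-1/2}.$$
Then $\|D_u\|_u\le Cu^s$ and $E\Xi_{u,I}=0$. Lemma 4.1 gives $\|\Xi_{u,I}\|_{u,2}\le C\sigma_{u,I}$.

Each pair $(Q,S)$ used at bandwidth $u$ has the form
$$S=G_b(\tilde p(x)-y)+\sum_\nu c_\nu(x)G_{\alpha_\nu}^{(j_\nu)}(\tilde p(x)-y),\qquad Q=\tilde p+\sum_{\nu:\,j_\nu=1}c_\nu.$$
Here $j_\nu\ge1$, $b\le\alpha_\nu\le\bar a_u$, and $Q$ has degree at most $\ell$. Call $N=\sum_\nu\alpha_\nu^{-j_\nu}\|c_\nu\|_{u,2}$ the *size* of the pair, and put $m_S(x)=\int S(x,y)\,dF(y|x)$.

**Lemma 4.4.** *If $N\le n^\kappa$, the output of (2.3) satisfies*
$$Z=p^*+D_u+\Xi_{u,I}+R,\qquad\|R\|_{u,2}\le Cn^{-\kappa}\sigma_{u,I}.$$
*If in addition $\|EQ-p^*\|_u\le r\le C\delta$ and $\|Em_S-F(EQ|\cdot)\|_u\le e$, then*
$$\|ER\|_u\le C\{n^{-3\kappa}(r+u^s)+e\}.$$

**Proof.** Put $S^\dagger=S-1\{y\le q(x)\}$. Then
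$$Z=-\mathcal A_{u,I}[1\{y\le q\}-\tau]-\big\{\mathcal A_{u,I}[S^\dagger]-\mathcal A_u[m_S-\tau]\big\}+\big\{Q-\mathcal A_u[m_S-\tau]\big\}.$$
The first term differs from $\Xi_{u,I}$ by at most $Cn^{-3\kappa}\sigma_{u,I}$ in $\|\cdot\|_{u,2}$.

Given $S$, the second term is a centered average. Apply Lemmas 4.1 and 4.3(iii) to each summand of $S^\dagger$, noting that $n^{-2}\le u^db$. Minkowski's inequality bounds its norm by $C\sigma_{u,I}(\Lambda\bar a_u)^{1/2}(1+N)$.

For the third term, Lemma 4.3 gives, on $|x|\le u$,
$$|F_b(\tilde p|x)-\tau-w(\tilde p-q)|\le C\bar a_u^{1+\gamma_0},\qquad|F_{\alpha_\nu}'(\tilde p|x)-w|\le C\bar a_u^{\gamma_0},$$
and $|F_{\alpha_\nu}^{(j)}|\le C\bar a_u^{1+\gamma_0}\alpha_\nu^{-j}$ for $j\ge2$. Hence
$$\|m_S-\tau-w(Q-q)\|_{u,2}\le C\bar a_u^{1+\gamma_0}(1+N),\qquad\|Q-q\|_{u,2}\le C\bar a_u(1+N).$$
By (4.3), the third term differs from $p^*+D_u$ by at most $C\bar a_u(1+N)(n^{-3\kappa}+\bar a_u^{\gamma_0})$. By (4.1), all three errors are $O(n^{-\kappa}\sigma_{u,I})$.

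For the mean, independence gives $EZ=EQ-\mathcal A_u[Em_S-\tau]$. On $|x|\le u$,
$$Em_S-\tau=w(EQ-q)+O\{(r+u^s)^{1+\gamma_0}+e\}.$$
Apply (4.3) and (4.1) once more. ∎

**Lemma 4.5.** *For small $\eta$ and large $C_1$, the pair $(Q_0,S_0)$ has size at most $n^{\kappa/2}$ on $|x|\le H$. Moreover, $EQ_0=EZ_0$ and*
$$\|EZ_0-p^*\|_H\le C\delta\Lambda^{-\gamma},\qquad\|Em_{S_0}-F(EZ_0|\cdot)\|_H\le Cb^\gamma.$$

**Proof.** Lemma 4.4 applies to $U_j$ with $N=0$, $r=C\delta$ and $e=Cb^\gamma$. Since $H/H_j$ is at most a power of $\Lambda$,
$$\|EU_j-p^*\|_H\le C(H/H_j)^\ell(H_j^s+n^{-3\kappa}\delta)\le C\delta2^{-j}.$$
The last bound also holds for $j=0$. It gives the claim about $EZ_0$. The equality $EQ_0=EU_{j_*}$ follows by telescoping.

Put $\bar\Delta_j=E\Delta_{j,1}$. Then $\|\bar\Delta_j\|_H\le C_2\delta2^{-j}=:bt_j$, where $C_2$ does not depend on $\eta$ or $C_1$. Take $\eta\le1$ and $C_1\ge8C_2/\eta$, so that $t_j\le m_j/8$.

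*Size.* By Lemma 4.4 and the choice of block sizes, $\|\Delta_{j,i}-\bar\Delta_j\|_{H,2}\le C^j\sqrt{m_j}\,\sigma_H$. Also
$$\sigma_H/b=\sqrt\Lambda/C_1\le C\sqrt{\eta\Lambda}\le C\sqrt{2^jm_j}.$$
Thus $\|\Delta_{j,i}\|_{H,2}\le bm_jC^j$, with $C\ge1$ independent of $\eta$ and $C_1$. By independence and Minkowski's inequality, the size is at most
$$\prod_j\sum_{i\le m_j}\frac{(m_jC^j)^i}{i!}\le\prod_j(eC^j)^{m_j}\le\exp\{C(\eta\Lambda+j_*^2)\}.$$
This is at most $n^{\kappa/2}$ for small $\eta$.

*Mean.* Fix $x$ with $|x|\le H$. Let $\mathsf E_j=\sum_{i\le m_j}\bar\Delta_j(x)^i\partial^i/i!$, where $\partial$ is differentiation in the response. Let $\mathsf S_j$ be translation by $\bar\Delta_j(x)$. These operators commute and preserve spectra. By independence,
$$Em_{S_0}(x)=\Big(\prod_j\mathsf E_jF_b\Big)(\tilde p(x)|x),\qquad F_b(EZ_0(x)|x)=\Big(\prod_j\mathsf S_jF_b\Big)(\tilde p(x)|x).$$

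Put $\varepsilon_j=t_j^{m_j+1}/(m_j+1)!$. Taylor's formula and Lemma 4.3(ii) give $\sup|(\mathsf E_j-\mathsf S_j)F_b|\le Cb^\gamma\varepsilon_j$. On bounded functions with spectrum in $[-1/b,1/b]$, Taylor's formula and Bernstein's inequality show that $\mathsf E_j$ has norm at most $1+\varepsilon_j$.

Exchanging the factors one at a time, the two products differ by at most
$$Cb^\gamma\Big(\sum_j\varepsilon_j\Big)\prod_j(1+\varepsilon_j).$$
Now $\varepsilon_j\le t_j(e/8)^{m_j}\le t_je^{-t_j}$. The $t_j$ form a geometric sequence with ratio $1/2$, so $\sum_j\varepsilon_j\le C$. Lemma 4.3(i) completes the proof. ∎

**Proof of Theorem 2.1.** Fix $\eta$ and $C_1$ as in Lemma 4.5. Put
$$r_0=\delta\Lambda^{-\gamma},\qquad r_k=h_k^s+b^\gamma+\delta n^{-k\kappa}\quad(k\ge1),\qquad e_n=b^\gamma+n^{-\kappa}h^s.$$
We first show that
$$a_{k+1}^{\gamma-1}r_k\le Ce_n,\qquad0\le k\le k_*.\tag{4.4}$$
For $k=0$ the left side is $(\delta/\Lambda)^\gamma$.

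For $k\ge1$ we have $a_{k+1}\le\min(1,\delta n^{k\zeta d/2})$. So the last two terms of $r_k$ contribute at most $b^\gamma+\delta^\gamma n^{-\kappa/2}\le Cb^\gamma$. The first term contributes $\chi(h_k)$, where $\chi(u)=\bar a_u^{\gamma-1}u^s$ is a multiple of a power of $u$. There are two cases.

- If $\chi$ is nonincreasing, or if $h_k=h$, then $\chi(h_k)\le\chi(h)\le n^{-\kappa}h^s$.
- Otherwise $\chi$ is strictly increasing and $h_k\le n^{-\zeta}H$. Then $\chi(h_k)\le n^{-c}\chi(H)\le n^{-c}\delta^\gamma\le Cb^\gamma$.

This proves (4.4).

We next show by induction that $(Q_k,S_k)$ has size at most $Cn^{\kappa/2}$ on $|x|\le h_k$, that $EQ_k=EZ_k$, and that
$$\|EZ_k-p^*\|_{h_k}\le Cr_k,\qquad\|Em_{S_k}-F(EZ_k|\cdot)\|_{h_k}\le Ce_n.\tag{4.5}$$
Lemma 4.5 is the case $k=0$. Constants may grow with $k$, which is harmless because $k_*$ is fixed.

Assume the statements for $k-1$. Apply Lemma 4.4, and use $h_{k-1}^s\le n^{\kappa}h_k^s$. We obtain
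$$\|EZ_k-p^*-D_{h_k}\|_{h_k}\le C(n^{-\kappa}h_k^s+b^\gamma+\delta n^{-k\kappa}).\tag{4.6}$$
This gives the first part of (4.5). The equality $EQ_k=EZ_k$ follows from the update of $Q_k$.

The same lemma gives
$$\|Z_k-\tilde p\|_{h_k,2}\le Ca_kn^{\zeta d/2},\qquad\|Z_{k-1}-\tilde p\|_{h_k,2}\le a_k\Lambda^C.$$
The power of $\Lambda$ is needed only for $Z_0$. By independence of the copies, the new terms in $S_k$ have size at most $n^{M\zeta d/2}\Lambda^C\le n^{\kappa/2}$.

For $|x|\le h_k$, let $\pi_x$ be the Taylor polynomial of degree $M$ of $F_{a_k}(\cdot|x)$ at $\tilde p(x)$. Then
$$Em_{S_k}(x)-Em_{S_{k-1}}(x)=\pi_x(EZ_k(x))-\pi_x(EZ_{k-1}(x)).$$
Both arguments are within $C\delta\le Ca_k$ of $\tilde p(x)$. On that interval, $|\pi_x'-f(\cdot|x)|\le Ca_k^{\gamma-1}$ by Lemma 4.3(i). The increment therefore equals
$$F(EZ_k|x)-F(EZ_{k-1}|x)+O\{a_k^{\gamma-1}(r_{k-1}+r_k)\}.$$
The error is $O(e_n)$ by (4.4), since $a_k\le a_{k+1}$. The induction is complete.

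At $k=k_*$ we have $h_k=h$ and $\delta n^{-k\kappa}\le n^{-\gamma}\le b^\gamma$. Lemma 4.4 and (4.6) give
$$Z_{k_*}(0)=q(0)+D_h(0)+\Xi_{h,I}(0)+R,\qquad|ER|\le Ce_n,\quad ER^2\le Cn^{-2\kappa}\sigma_h^2.\tag{4.7}$$

The first three terms on the right are bounded by $Cn$. Truncation therefore does not increase $|R|$. It changes the mean by at most $n^{-\gamma-1}EZ_{k_*}(0)^2=O(b^\gamma)$, and afterwards $|R|\le2n^{\gamma+1}$ always.

We can now remove the conditioning and the independence of the blocks. By Lemma 4.2 and the blocking fact, the exceptional probability is $O(n^{-4\gamma-6})$. Its effect on both moments of $R$ is within the bounds in (4.7).

Average (4.7) over the two halves. The linear term becomes $\Xi_{h,I}(0)$, with $I$ their union and $|I|=n\{1-o(1)\}$. By A2–A4, $J_h=w(0)g(0)\int W\varphi\varphi'+o(1)$ uniformly. Hence
$$D_h(0)=\int K(z)(q-p^*)(hz)\,dz+o(h^s)=\int K(z)q(hz)\,dz-q(0)+o(h^s).$$
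Lemma 4.1 gives the stated variance for the linear term, and the remainder has variance of smaller order. Finally, $b\asymp(nH^d\Lambda)^{-1/2}$. ∎

For the lower bounds the observations are independent, and $X_t$ is uniform on the centered ball of volume $1/g_0$. Fix a smooth positive density $f_*$, with bounded derivatives and $\tau$-th quantile zero, that equals $f_0$ near zero.

Let $q_0=0$ or, when $s=2$, let $q_0=aL|x|^2$ with $|a|\le1$. Write $P^{(0)}$ for the law with conditional density $f_*(y-q_0(x))$.

**Lemma 4.6.** *Assume (2.4). Let $\theta(x)=\alpha Lh_V^s\psi(x/h_V)$ with fixed $|\alpha|\le2$. Suppose that $q_0+t\theta$ satisfies A2 for $0\le t\le1$. If $\sup_{\mathcal P}\operatorname{Var}T\le V$, there is $P^{(1)}\in\mathcal P$ with*
$$\operatorname{sgn}(\alpha)\{\operatorname{bias}_{P^{(1)}}(T)-\operatorname{bias}_{P^{(0)}}(T)\}\le-|\alpha|B^\circ(V)+o(B^\circ(V)).$$

**Proof.** Given $\varepsilon>0$, approximate $f_0f_*(y)(\tau-1\{y\le0\})/\{\tau(1-\tau)\}$ by a smooth compactly supported function $\omega$ that vanishes near zero. We may arrange that
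$$\int_{-\infty}^0\omega=-f_0,\qquad\int_0^\infty\omega=f_0,\qquad\int\frac{\omega^2}{f_*}\le\frac{(1+\varepsilon)f_0^2}{\tau(1-\tau)},$$
with $\sup|\omega|$ bounded independently of $\varepsilon$.

Let $P^{(t)}$ have conditional density $(f_*+t\theta(x)\omega)(y-q_0(x))$. For $y$ near $q_0(x)$, its distribution function is $\tau+f_0\{y-q_0(x)-t\theta(x)\}$. So its quantile function is $q_0+t\theta$. Since $\sup|\theta|\to0$ and $|\theta(x)-\theta(0)|\le C|x|^{\min(s,1)}$, these laws belong to $\mathcal P$ for large $n$.

The Fisher information for $t$ in the sample is at most $\{1+\varepsilon+o(1)\}n\int\theta^2/v_0$. Integrating the Cramér–Rao inequality over $t$ gives
$$|E_1T-E_0T|\le\Big[\{1+\varepsilon+o(1)\}\frac{nV}{v_0}\int\theta^2\Big]^{1/2}.\tag{4.8}$$
By the definition of $h_V$, the right side is $\{1+\varepsilon+o(1)\}^{1/2}|\alpha|Lh_V^s\int\psi^2/\int\psi$. The target changes by $\alpha Lh_V^s\psi(0)$. Apply (2.1), and let $\varepsilon$ tend to zero slowly. ∎

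**Lemma 4.7.** *If $nH^d\ge n^\epsilon$ and $V$ is at most a fixed power of $n$, then $B_n(V,H)\ge cB^\flat(H)$.*

**Proof.** Put $H'=\min(H,h_*)$ and $t_*=c_*\{\Lambda/(nH'^d)\}^{1/2}$, with $c_*=L/2$. Let $m=\lceil C_3\Lambda\rceil$, with $C_3$ chosen below. In this proof only, set $b=t_*/\{4(m+2)\}$. Then $b^\gamma\asymp B^\flat(H)$.

Let $\psi_0=1$ if $H\le h_*$, and $\psi_0(x)=(1-|x/h_*|^s)_+$ otherwise. Take a distribution function $F_1$ whose density is like $f_*$ but equals $2f_0$ near zero. Take a smooth compactly supported function $\Omega$ equal to $2f_0$ near zero. For $0\le t\le t_*$ define
$$F^{(t)}(y|x)=F_1(y)+\Omega(y)\{b^\gamma\sin(y/b)-t\psi_0(x)\}.$$

For large $n$ these are distribution functions satisfying A3 and A4. Their quantile functions are $\mathcal H(t\psi_0(x))$, where $\mathcal H$ is the inverse of $y\mapsto y+b^\gamma\sin(y/b)$. The function $\mathcal H$ has Lipschitz constant at most two. When $H>h_*$ we have $t_*=c_*h_*^s$, so A2 holds with a constant $p^*$. When $H\le h_*$ the quantile function is itself constant.

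Let $f^{(0)}$ be the density of $Y_i$ at $t=0$, and put
$$\xi_i=-1\{|X_i|\le H'\}\,\psi_0(X_i)\,\Omega'(Y_i)/f^{(0)}(Y_i).$$
For an $H$-local estimator $T$, in either case,
$$E_tT=E_0\Big[T\prod_{i=1}^n(1+t\xi_i)\Big].$$
Under $t=0$ the $\xi_i$ are independent and centered, and $nt_*^2E_0\xi_i^2\le C\Lambda$.

The terms of different degrees in the product are orthogonal. Those of degree above $m$ have mean zero, and their sum has second moment at most
$$\sum_{j>m}\frac{(C\Lambda)^j}{j!}\le e^{-m+eC\Lambda}.$$
Choose $C_3$ large, and use $\operatorname{Var}_0T\le V$. By the Cauchy–Schwarz inequality, $E_tT$ is within $n^{-\gamma}$ of a polynomial $p(t)$ of degree at most $m$, uniformly on $[0,t_*]$.

For $i=0,\dots,m+1$, put $y_i=(i+\tfrac12)\pi b$ and $t_i=y_i+(-1)^ib^\gamma$. These points increase with $i$, lie in $[0,t_*]$, and satisfy $\mathcal H(t_i)=y_i$.

Suppose that $|p(t_i)-y_i|<b^\gamma$ for all $i$. Then $p(t)-t$ alternates strictly in sign at $m+2$ points, which its degree forbids. So the absolute bias at some $t_i$ is at least $b^\gamma-n^{-\gamma}\ge b^\gamma/2$. ∎

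**Proof of Theorem 2.2.** Apply Lemma 4.6 with $q_0=0$ and $\alpha=\pm1$; A2 holds by (2.1). The two resulting biases differ by at least $\{2-o(1)\}B^\circ(V)$. Lemma 4.7, with $\epsilon/2$ in place of $\epsilon$ where needed, gives the other lower bound.

For the upper bound use $\widehat q_{h,\min(H,h_*)}$ with $h=(1+\varepsilon_n)h_V$. Condition (2.2) holds with $\epsilon/2$. If $\varepsilon_n\to0$ slowly enough, Theorem 2.1 shows that the variance is at most $V$ throughout $\mathcal P$. By A2, $|\int K(z)q(hz)dz-q(0)|\le L\mu h^s$. The bound on the bias follows. ∎

**Proof of Theorem 2.3.** (i) Let $P_a$ be $P^{(0)}$ with $q_0=aL|x|^2$. Here $\psi(z)=(1-|z|^2)_+$, so
$$(q_0+t\theta)(x)-(q_0+t\theta)(0)=aL|x|^2-t\alpha L\min(|x|^2,h_V^2).$$
Thus A2 holds for $\alpha=1+a$ and for $\alpha=-(1-a)$.

Write $\beta_a=\operatorname{bias}_{P_a}(T_n)$ and $B^\circ=B^\circ(V)$. Up to $o(B^\circ)$, Lemma 4.6 gives one law with bias at most $\beta_a-(1+a)B^\circ$, and another with bias at least $\beta_a+(1-a)B^\circ$. Since
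$$\max\{(1+a)B^\circ-\beta_a,\ \beta_a+(1-a)B^\circ\}=B^\circ+|\beta_a-aB^\circ|,$$
the first claim follows. For the second take $a=1$, so that $\beta_1=\{1-\lambda+o(1)\}B^\circ$.

(ii) Let $\widehat D$ be $\tfrac43h_*^{-2}(\widehat q_{h_*,h_*}-\widehat q_{h_*/2,h_*})$, truncated to $[-L\mu,L\mu]$. Truncation does not increase variance, so Theorem 2.1 gives $\sup_{\mathcal P}\operatorname{Var}\widehat D=O(1/\Lambda)$.

At a fixed smooth law, the untruncated statistic converges in probability to $\int K(z)z'Az\,dz$. This number lies in $[-L\mu,L\mu]$ by A2. Hence $E\widehat D$ has the same limit.

Take $T_n=\widehat q_{h,h_*}-\lambda h^2\widehat D$, with $h=(1+\varepsilon_n)h_V$. By (2.4), $h^2=O(\sigma_h)$, so the correction changes the standard deviation by $o(\sigma_h)$. The variance is therefore at most $V$ if $\varepsilon_n\to0$ slowly. Theorem 2.1 shows that $T_n$ removes the fraction $\lambda$, and that its worst-case bias is at most $\{1+\lambda+o(1)\}L\mu h_V^2$. Part (i) gives the reverse inequality. ∎

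**Proof of Remark 2.** A Hölder ball is contained in a class of the form A2, so the upper bound applies. Let $\psi_1$ be smooth, supported in the unit ball, and equal to one near zero.

Use (4.8) with $q_0=0$, $\theta=cu^s\psi_1(x/u)$ and $u=c'h_V$. For small $c$ and $c'$, the family lies in the Hölder ball and the right side of (4.8) is at most $\theta(0)/2$. This gives the order $(nV)^{-s/d}$.

In Lemma 4.7 only the case $H>h_*$ needs a change. Take $\psi_0(x)=\psi_1(x/h_*)$ and $c_*$ small. The $j$-th derivative of $\mathcal H-\mathrm{id}$ is $O(b^{\gamma-j})$, and $t_*/b=O(\Lambda)$. So $(\mathcal H-\mathrm{id})(t\psi_0)$ has Hölder norm $O\{b^\gamma(\Lambda/h_*)^s\}$, which tends to zero because $b\asymp h_*^s/\Lambda$ and $\gamma>1$. The function $t\psi_0$ has Hölder norm $O(c_*)$. The rest of the proof is unchanged. ∎
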